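\documentclass[10pt, a4paper, reqno]{amsart}

\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Orm}{\mathrm{O}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\las}{\mathrm{las}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{{\sf T}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{defin}{Definition}[section]
\newtheorem{proposition}[defin]{Proposition}
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{corollary}[defin]{Corollary}


\title[Pseudo-designs and semidefinite programming bounds]{Pseudo-designs and the limits of semidefinite programming bounds for equiangular lines and spherical codes}
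\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For fixed $t$ and $k$ and all large $n$, the $t$-th level of the Lasserre hierarchy and the $k$-point bound for equiangular lines in $\R^n$ with cosine $1/\sqrt{n+2}$ are exactly $n(n+1)/2$, whether or not so many lines exist. In the same sense, they equal the absolute bound for the inner products of a tight spherical design of any fixed strength at least~$4$, and they equal Levenshtein's bound for spherical codes with maximal inner product $\gamma/\sqrt n$, for each fixed $\gamma>0$ that is not the largest zero of a Hermite polynomial. The proof builds the local statistics of a spherical design from a quadrature formula alone.
\end{abstract}

\maketitle

\section{Introduction}

For a closed set $D\subseteq[-1,1)$, let $A(n,D)$ be the largest number of unit vectors in $\R^n$ whose pairwise inner products all lie in $D$. Such sets of vectors are called \emph{spherical $D$-codes}. An interval $D=[-1,c]$ leads to packings of spherical caps, and $D=\{\pm\alpha\}$ leads to equiangular lines.

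The linear programming bound $\LP(n,D)$ of Delsarte, Goethals, and Seidel~\cite{DGS} is the first step of two hierarchies of semidefinite programming bounds for $A(n,D)$. One is the Lasserre hierarchy $\las_t(n,D)$, in the form given by de Laat and Vallentin~\cite{LV}. The other is the $k$-point bound $\Delta_k(n,D)$ of de Laat, Machado, Oliveira, and Vallentin~\cite{LMOV}, which builds on the $3$-point bound of Bachoc and Vallentin~\cite{BV}. For fixed $n$ and $D$ both converge to $A(n,D)$~\cite{BO,LV}. Only the first few steps can be computed, however, so one wants to know what a fixed step can prove as the dimension grows.

In this paper, we find the exact value of every fixed step in three classical situations. Fix $t\geq1$ and $k\geq2$. We prove that
\[
\las_t(n,D)=\Delta_k(n,D)=\LP(n,D)\qquad\text{for all sufficiently large $n$}
\]
in each of the following cases.
\begin{enumerate}
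\item $D=\{\pm1/\sqrt{n+2}\}$. The common value is Gerzon's bound $n(n+1)/2$ (Theorem~\ref{thm:lines}).
\item $D$ consists of the inner products, other than $\pm1$, that a tight spherical design of a fixed strength at least $4$ would have. The common value is the absolute bound (Theorem~\ref{thm:tight}), although for most strengths no such design exists.
\item $D=[-1,\gamma/\sqrt n]$, where $\gamma>0$ is fixed and is not the largest zero of a Hermite polynomial. The common value is Levenshtein's bound (Theorem~\ref{thm:lev}).
\end{enumerate}
The degrees of the polynomials used in the hierarchies are not restricted. The threshold for $n$ depends on the fixed parameters, and we do not make it explicit.

All three results come from Theorem~\ref{thm:main}, which turns a quadrature formula into a feasible solution of both hierarchies. In Section~\ref{sec:pseudo} we construct distributions of a bounded number of unit vectors that satisfy exactly the linear equations obeyed by a random sample from a spherical design with $N$ points. We call them \emph{pseudo-designs}. The key point is that they nearly factor across every partition of the points into two groups, in a sense that survives an induction. In Section~\ref{sec:corr} we deduce that functions of high degree in each point are almost uncorrelated, and in Section~\ref{sec:sdp} this gives positive semidefiniteness. For strength $\tau$, the construction needs $N$ to be at least of order $n^{\tau/2}$, and positivity holds when $N$ is small compared with $n^{(\tau+1)/2}$. The three bounds above satisfy both conditions.

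\subsection{Equiangular lines}

Let $M(n)$ be the largest number of equiangular lines in $\R^n$. Gerzon's bound~\cite{LS} says that $M(n)\leq n(n+1)/2$. Equality is known for $n=2$, $3$, $7$, and $23$, and whether it occurs again is a long-standing open problem. Any further example has cosine $1/l$ and dimension $l^2-2$ for an odd integer~$l$.

De Laat, Machado, Oliveira, and Vallentin~\cite{LMOV} computed their bound for $k\leq6$ and $l=5$, $7$, $9$, $11$. They obtained large improvements for $n>3l^2-16$, but none in the smaller dimensions, which are those that determine $M(n)$. De Laat, Machado, and de Muinck Keizer~\cite{LMM} went on to compute $\las_2$ and $\las_3$, and they singled out the problem of finding better semidefinite programming bounds in dimension $l^2-2$.

Our result shows that, for large $l$, no fixed step of either hierarchy provides such a bound. It also shows that, for large $n$, no fixed step applied to the cosines $1/l$ improves the bound of Glazyrin and Yu~\cite{GY} for $M(n)$ (Corollary~\ref{cor:Mn}). The gap to the truth can be large: if $n+2$ is not an odd square, then at most $2n$ lines have cosine $1/\sqrt{n+2}$, and yet the hierarchies return $n(n+1)/2$. Earlier work is discussed in Section~\ref{sec:literature}.

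\section{Derivation of pseudo-designs}\label{sec:pseudo}

Let $\sigma$ be the uniform probability measure on $S^{n-1}$. The sum of a polynomial $p$ of degree at most $\tau$ over a spherical $\tau$-design with $N$ points is $N\int p\,d\sigma$. So if points of the design are drawn at random without replacement, then the expected value of $p$ at the next point is determined by the points already drawn. We want to imitate this without having a design. For two points the property is a quadrature formula, and this formula is our only input.

To treat points and lines together, let $Z$ be one of the groups $\{1\}$ and $\{\pm1\}$. Fix integers $1\leq s\leq\tau$, with $\tau$ even if $Z=\{\pm1\}$, and a real number $\eta>0$.

\begin{defin}\label{def:quad}
A \emph{regular quadrature} in dimension $n$ consists of a real number $N$, a $Z$-invariant set $D\subseteq(-1,1)$ of size $s$, and a $Z$-invariant probability measure $w$ on $D$, such that:
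\begin{enumerate}
\item[(Q1)] for every univariate polynomial $p$ of degree at most $\tau$ and every unit vector~$e$,
\[
N\int p(e\cdot x)\,d\sigma(x)=\frac1{|Z|}\sum_{z\in Z}p(z)+(N-1)\sum_{\xi\in D}w(\xi)p(\xi);
\]
\item[(Q2)] $w(\xi)\geq\eta$ and $\sqrt n\,|\xi|\leq1/\eta$ for $\xi\in D$, and $\sqrt n\,|\xi-\xi'|\geq\eta$ for distinct $\xi$, $\xi'\in D$;
\item[(Q3)] $N\geq\eta n^{\tau/2}$.
\end{enumerate}
\end{defin}

Until the end of Section~\ref{sec:sdp} we work with a regular quadrature and a fixed integer $k\geq2$. The word ``bounded'' and the symbol $O(\cdot)$ refer to constants that depend only on $Z$, $s$, $\tau$, $\eta$, and $k$, and $n$ is large in terms of these parameters.

We will often average over an orthogonal group. If $\omega$ is Haar distributed in $\Orm(m)$, $\ell$ is bounded, $m$ is large, and $y_1$, \dots, $y_{2\ell}\in\R^m$, then
\begin{equation}\label{eq:wg}
\E\bigotimes_{i=1}^{2\ell}\omega y_i=\sum_{\pi,\pi'}W_{\pi\pi'}\prod_{\{i,j\}\in\pi'}(y_i\cdot y_j)\;\delta_\pi,\qquad W=m^{-\ell}\bigl(I+O(1/m)\bigr).
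\end{equation}
Here $\pi$ and $\pi'$ run over the pairings of $\{1,\dots,2\ell\}$, and $\delta_\pi$ is the tensor that contracts indices along $\pi$. This is the Weingarten formula~\cite{CS}: averaging is the orthogonal projection onto the span of the $\delta_\pi$, and $W$ is the inverse of their Gram matrix. For an odd number of factors the average is zero.

\subsection{The sum rule}

For a set $V$ of at most $k$ labels, let $\Omega_V$ be the set of tuples $x_V=(x_i)_{i\in V}$ of unit vectors with pairwise inner products in $D$. Write
\[
g_{ij}=x_i\cdot x_j\qquad\text{and}\qquad u_{ij}=\sqrt n\,g_{ij}.
\]
By (Q2), every choice of the $g_{ij}$ in $D$ gives a positive definite Gram matrix, so the $\Orm(n)$-orbits in $\Omega_V$ are indexed by $D^{\binom V2}$. Let $\Fcal_V$ be the space of real functions on this finite set, and let $\E_w$ be expectation when the $g_{ij}$ are independent with law $w$. A function $\rho_V\in\Fcal_V$, viewed as a density with respect to $\E_w$, defines an $\Orm(n)$-invariant signed measure on $\Omega_V$. We denote integration against it by $\E_V$.

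For a polynomial $p$ in the coordinates of $x_V$ and for $v\in V$, put
\[
\ev_{vi}\,p=\frac1{|Z|}\sum_{z\in Z}p|_{x_v=zx_i},\qquad
\Sigma_vp=N\int p\,d\sigma(x_v)-\sum_{i\in V-v}\ev_{vi}\,p,
\]
where $V-v$ is short for $V\setminus\{v\}$. The \emph{sum rule} for $V$ is the requirement that
\begin{equation}\label{eq:sum}
(N-|V|+1)\,\E_V\,p=\E_{V-v}\,\Sigma_vp
\end{equation}
for all $v\in V$ and all $p$ of degree at most $\tau$ in $x_v$. Taking $p$ independent of $x_v$ shows that $\E_{V-v}$ is a marginal of $\E_V$. If the densities are positive, then multiplying $p$ by polynomials in the other vectors gives the pointwise form
\begin{equation}\label{eq:sumcond}
(N-|V|+1)\,\E_V[\,p\mid x_{V-v}\,]=\Sigma_vp\qquad\text{on $\Omega_{V-v}$}.
\end{equation}

The \emph{degree at $v$} of a polynomial in the $g_{ij}$ is its total degree in the variables $g_{vi}$. The operator $\Sigma_v$ commutes with $\Orm(n)$, so by~\eqref{eq:wg} it is enough to check~\eqref{eq:sum} for polynomials in the $g_{ij}$ of degree at most $\tau$ at $v$.

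\subsection{Tame functions}

A monomial is \emph{reduced} if all its exponents are less than $s$. The reduced monomials in the $u_{ij}$ form a basis of $\Fcal_V$. By (Q2), the supremum norm, the $L^2$-norm of $\E_w$, and the $\ell^1$-norm of the coefficients in this basis agree up to bounded factors.

We need finer norms. Given scaling factors $0<c_{ij}\leq1$, expand $f\in\Fcal_V$ in reduced monomials in the variables $c_{ij}u_{ij}$, and take the $\ell^1$-norm of the coefficients. Call $f$ \emph{tame} if this norm is bounded. Call a linear operator on a subspace of $\Fcal_V$ \emph{tame} if the corresponding operator norm is bounded.

\begin{lemma}\label{lem:tame}
The following hold uniformly in the scaling factors.
\begin{enumerate}[\upshape(i)]
\item The product of two tame functions is tame.
\item If the eigenvalues of a tame operator are bounded away from zero, then its inverse is tame.
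\item If a matrix of bounded size has tame entries and its determinant is bounded away from zero, then its inverse has tame entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $c_{ij}u_{ij}$ satisfies a monic equation of degree $s$ with bounded coefficients, and this gives (i). In (ii), the dimension and the eigenvalues are bounded, so by the Cayley-Hamilton theorem the inverse is a polynomial in the operator with bounded degree and coefficients. For (iii), apply (ii) to multiplication by the determinant and use Cramer's rule.
\end{proof}

For a partition $V=A\sqcup B$, \emph{tame for $A|B$} refers to the variables
\[
u_{ij}\quad\text{if $i$ and $j$ are in different parts},\qquad g_{ij}\quad\text{if they are in the same part}.
\]
Thus each factor $u_{ij}$ within a part must be paid for by a factor $n^{-1/2}$. Note that every $g_{ij}$ is tame, and that a function in $\Fcal_S$ that is tame for $(S\cap A)|(S\cap B)$ is tame for $A|B$.

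\begin{theorem}\label{thm:pseudo}
There are densities $\rho_V\in\Fcal_V$ for $|V|\leq k$, with $\rho_V=1$ for $|V|\leq2$, such that:
\begin{enumerate}[\upshape(a)]
\item $\rho_V=1+O(n^{-1/2})$, and the densities are invariant under relabeling and under the maps $x_i\mapsto zx_i$ with $z\in Z$;
\item the sum rule holds for every $V$;
\item $\rho_V/(\rho_A\rho_B)$ is tame for $A|B$, for every partition $V=A\sqcup B$.
\end{enumerate}
\end{theorem}

We call the resulting family of probability measures a \emph{pseudo-design}.

\subsection{The construction}

We look for densities of the form $\rho_V=\prod_{S\subseteq V}\phi_S$, where $\phi_S=1$ for $|S|\leq2$, and where each $\phi_S$ has the properties in (a) and is tame for every partition of $S$ into two nonempty parts. Then (c) follows, because $\rho_V/(\rho_A\rho_B)$ is the product of the $\phi_S$ for which $S$ meets both parts. The sum rule is trivial for $|V|=1$ and is (Q1) for $|V|=2$.

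Let $3\leq|V|\leq k$ and suppose that smaller sets have been dealt with. Our first guess for $\rho_V$ is
\[
\tilde\rho=\prod_{S\subsetneq V}\phi_S=1+O(n^{-1/2}),
\]
as in Kirkwood's superposition approximation from statistical mechanics. Let $\Lcal_v\subseteq\Fcal_V$ be the span of the reduced monomials of degree at most $\tau$ at $v$, and let $\Lcal=\sum_v\Lcal_v$. We will find the correction $\phi_V$ in $\Lcal$. The first step is to see that the equations are consistent; for strongly regular graphs this is done in~\cite[Proposition~2.2]{LWYC}.

\begin{lemma}\label{lem:consistent}
There is a linear functional $\Lambda$ on $\Lcal$ such that
\[
(N-|V|+1)\,\Lambda(p)=\E_{V-v}\,\Sigma_vp
\]
for every $v\in V$ and every polynomial $p$ in the $g_{ij}$ of degree at most $\tau$ at $v$.
\end{lemma}

\begin{proof}
Let $F$ be the monic polynomial of degree $s$ that vanishes on $D$. We first check that the right-hand side does not change when $p$ is reduced modulo the $F(g_{ij})$. Reduction raises no degrees, so consider a multiple $p=F(g_{ij})q$ of degree at most $\tau$ at $v$. If $v\notin\{i,j\}$, then $\Sigma_vp=F(g_{ij})\Sigma_vq$ vanishes on $\Omega_{V-v}$. If $j=v$, fix a point of $\Omega_{V-v}$. Then $\ev_{vi'}\,p=0$ for $i'\neq i$. Averaging $x_v\mapsto p$ over the stabilizer of $x_i$ gives a polynomial in $g_{vi}$ of degree at most $\tau$ that vanishes on $D$, so (Q1) yields $N\int p\,d\sigma(x_v)=\ev_{vi}\,p$. Again $\Sigma_vp=0$.

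So the formula defines a functional on each $\Lcal_v$. These spaces are spanned by subsets of a common basis, and it remains to compare the values assigned to a monomial $p$ of degree at most $\tau$ at both $v$ and $v'$. Write $\Sigma_v=\Sigma'_v-\ev_{vv'}$ and $\Sigma_{v'}=\Sigma'_{v'}-\ev_{v'v}$. Since $\Sigma'_vp$ has degree at most $\tau$ in $x_{v'}$, the sum rule for $V-v$ gives
\[
\E_{V-v}\,\Sigma_vp=\frac{\E_{V-v-v'}\,\Sigma'_{v'}\Sigma'_vp}{N-|V|+2}-\E_{V-v}\,\ev_{vv'}\,p.
\]
The first term is symmetric in $v$ and $v'$ because $\Sigma'_v$ and $\Sigma'_{v'}$ commute. The second is symmetric by the invariance in (a).
\end{proof}

Let $\phi=\phi_V$ be the unique element of $\Lcal$ with $\E_w[\tilde\rho\phi p]=\Lambda(p)$ for all $p\in\Lcal$. Then $\rho_V=\tilde\rho\phi$ satisfies the sum rule, and uniqueness gives the invariance in (a). The next two lemmas complete the proof of Theorem~\ref{thm:pseudo}.

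\begin{lemma}\label{lem:close}
We have $\phi=1+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $p=p_0\prod_iu_{vi}^{e_i}\in\Lcal_v$ be a reduced monomial in the $u_{ij}$, where $p_0$ does not involve $v$. Let $m_e$ be the $e$-th moment of a standard Gaussian. By~\eqref{eq:wg},
\[
\int\prod_iu_{vi}^{e_i}\,d\sigma(x_v)=\prod_im_{e_i}+O(n^{-1/2})\qquad\text{on $\Omega_{V-v}$}.
\]
As $e_i<s\leq\tau$, condition (Q3) gives $n^{e_i/2}/N=O(n^{-1/2})$. Hence $N^{-1}\ev_{vi}\,p=O(n^{-1/2})$ and, by (Q1), $\E_wu_{vi}^{e_i}=m_{e_i}+O(n^{-1/2})$. It follows that $\Lambda(p)=\E_wp+O(n^{-1/2})$. So $\E_w[\tilde\rho(\phi-1)p]=O(n^{-1/2})$ for every $p$ in the monomial basis of $\Lcal$. Since $\phi-1\in\Lcal$, the equivalence of norms finishes the proof.
\end{proof}

\begin{lemma}\label{lem:key}
The function $\phi$ is tame for every partition $A|B$ of $V$ into two nonempty parts.
\end{lemma}

\begin{proof}
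In this proof tame means tame for $A|B$. Let $\Pi_v$ be the orthogonal projection onto $\Lcal_v$ for the inner product $\E_w[\tilde\rho ff']$. We claim that
\begin{equation}\label{eq:claim}
\text{the operator $\Pi_v$ and the function $\Pi_v\phi$ are tame for every $v$.}
\end{equation}
This suffices. Indeed, if $\tilde\rho$ were $1$, then all $\Pi_v$ would be diagonal in the basis of products of orthogonal polynomials for $w$, and the eigenvalues of $\sum_v\Pi_v$ on $\Lcal$ would be at least $1$. As $\tilde\rho=1+O(n^{-1/2})$, they are at least $1/2$. So $\phi=(\sum_v\Pi_v|_\Lcal)^{-1}\sum_v\Pi_v\phi$ is tame by Lemma~\ref{lem:tame}.

To prove~\eqref{eq:claim} we may assume that $v\in A$. Let $\Pi$ be the orthogonal projection onto $\Lcal_v$ for the inner product $\E_w[\rho_A\rho_Bff']$, and let $\Psi=\tilde\rho/(\rho_A\rho_B)$. By induction $\Psi$ is tame and equal to $1+O(n^{-1/2})$. From $\Pi(\Psi(f-\Pi_vf))=0$ we get
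\[
\Pi_vf=(\Pi\Psi|_{\Lcal_v})^{-1}\,\Pi(\Psi f),
\]
and the eigenvalues of $\Pi\Psi|_{\Lcal_v}$ lie between the extreme values of $\Psi$. By Lemma~\ref{lem:tame} it is therefore enough to show that $\Pi$ and $\Pi(\Psi\phi)$ are tame.

\emph{The operator $\Pi$.} Put $A'=A-v$ and $\kappa=\rho_A/\rho_{A'}$. Let $\langle f,f'\rangle\in\Fcal_{V-v}$ be the $w$-average of $\kappa ff'$ over the variables $u_{vi}$. For multi-indices $\bi\in\{0,\dots,s-1\}^{A'}$ and $\bj\in\{0,\dots,s-1\}^B$ write
\[
u^\bi=\prod_{a\in A'}u_{va}^{\bi_a},\qquad g^\bi=n^{-|\bi|/2}u^\bi,\qquad q_\bj=\prod_{b\in B}q_{\bj_b}(u_{vb}),
\]
where $q_0$, \dots, $q_{s-1}$ are the orthonormal polynomials for the law of $u_{vb}$ under $w$. Then $\langle q_\bj u^\bi,q_{\bj'}u^{\bi'}\rangle=\delta_{\bj\bj'}\langle u^\bi,u^{\bi'}\rangle$.

We now use the induction hypothesis for a different partition: $\kappa$ is tame for the partition $\{v\}|A'$ of $A$. Hence each $\langle u^\bi,u^{\bi'}\rangle$ is a polynomial with bounded coefficients in the $g_{aa'}$ with $a$, $a'\in A'$, and so it is tame for $A|B$. The matrix of these functions with $|\bi|,|\bi'|\leq d$ has eigenvalues bounded away from zero, because $\kappa$ is close to $1$. So its inverse $\Gamma^d$ has tame entries. Since $\Lcal_v$ is closed under multiplication by $\Fcal_{V-v}$, the projection $\Pi$ acts separately for each value of the Gram matrix of $x_{V-v}$, and
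\begin{equation}\label{eq:proj}
\Pi f=\sum_{|\bj|\leq\tau}q_\bj\sum_{|\bi|,|\bi'|\leq\tau-|\bj|}u^\bi\,\Gamma^{\tau-|\bj|}_{\bi\bi'}\,\langle q_\bj u^{\bi'},f\rangle.
\end{equation}
This operator is linear over $\Fcal_{V-v}$, so we only need to apply it to $f=q_\bj g^{\bi''}$. If $|\bi''|+|\bj|\leq\tau$, then $\Pi f=f$. Otherwise every nonzero term of~\eqref{eq:proj} has $|\bi|<|\bi''|$ and is a tame multiple of $n^{-|\bi''|/2}u^\bi$, which is tame. Thus $\Pi$ is tame.

\emph{The function $\Pi(\Psi\phi)$.} The function $\Theta=\rho_{V-v}/(\rho_{A'}\rho_B)$ is tame by induction. Let $p=q_\bj u^{\bi'}$ with $|\bj|+|\bi'|\leq\tau$. The sum rule for $V$, applied to multiples of $p$ by elements of $\Fcal_{V-v}$, says that
\[
\langle p,\Psi\phi\rangle=\frac{\Theta\,\Sigma_vp}{N-|V|+1}.
\]
Freeze $x_B$, and apply~\eqref{eq:sumcond} for the set $A$ to $p$ as a polynomial in $x_v$. This gives
\begin{equation}\label{eq:split}
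\Sigma_vp=(N-|A'|)\,\langle u^{\bi'},\bar q_\bj\rangle-\sum_{b\in B}\ev_{vb}\,p,
\end{equation}
where $\bar q_\bj$ is the average of $q_\bj$ when $x_v$ alone is moved by the stabilizer of $x_{A'}$. The function $\bar q_\bj$ does not involve the variables $u_{vb}$, and it is tame. To see this, let $H$ be the inverse of the Gram matrix of $x_{A'}$, which has tame entries, and let $y_i$ be the component of $x_i$ orthogonal to $x_{A'}$. Then
\[
u_{vb}=\sum_{a,a'\in A'}g_{va}H_{aa'}u_{a'b}+\sqrt n\,y_v\cdot y_b,\qquad
y_i\cdot y_j=g_{ij}-\sum_{a,a'\in A'}g_{ia}H_{aa'}g_{a'j}.
\]
The first sum and all $y_i\cdot y_j$ are tame. By~\eqref{eq:wg}, the average of a product of factors $\sqrt n\,y_v\cdot y_b$ is a polynomial with bounded coefficients in $y_v\cdot y_v$ and the $y_b\cdot y_{b'}$.

Insert~\eqref{eq:split} into~\eqref{eq:proj}. The first term of~\eqref{eq:split} contributes a bounded multiple of $\Theta\sum_{|\bj|\leq\tau}\Pi(q_\bj\bar q_\bj)$, which is tame. In the second term, the substitution $x_v=zx_b$ turns $u_{va}$ into the tame function $zu_{ab}$, and it turns $u_{vb'}$ into $z\sqrt n\,g_{bb'}$, where $g_{bb}=1$. So $\ev_{vb}\,p$ is $n^{|\bj|/2}$ times a tame function. Together with $u^\bi=n^{|\bi|/2}g^\bi$, this shows that each remaining term of~\eqref{eq:proj} is a tame function times
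\[
\frac{n^{(|\bi|+|\bj|)/2}}{N-|V|+1},\qquad |\bi|+|\bj|\leq\tau.
\]
This factor is bounded by (Q3).
\end{proof}

\section{Bounding correlations in a pseudo-design}\label{sec:corr}

Put $\eps=n^{-1/4}$ and $d=\tau+|Z|$. We show that each vector in which a function has no component of degree less than $d$ reduces correlations by a factor $\eps^d$. We need two facts about Euclidean space. The first, proved in Appendix~\ref{ap:tail}, lets us discard very high degrees. A \emph{frame} is a matrix with orthonormal columns.

\begin{lemma}\label{lem:tail}
Let $X$ and $Y$ be frames in $\R^m$ with boundedly many columns, distributed uniformly subject to $X^\T Y=C$, where $\|C\|=O(m^{-1/2})$ and $m$ is large. Let $L$ be bounded. If a continuous function $f(X)$ is orthogonal to all polynomials in $X$ of degree at most $L$, then
\[
\bigl\|\E[\,f\mid Y\,]\bigr\|_2=O(m^{-(L+1)/4})\,\|f\|_2.
\]
\end{lemma}

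The second fact concerns the contractions $\tr_{ij}$ of two indices of a tensor. A tensor is \emph{traceless} if all these contractions vanish. The proof is the argument of Knabe~\cite{Kn} for spectral gaps.

\begin{lemma}\label{lem:trace}
Let $\ell$ be bounded and $m$ be large. If $M\in(\R^m)^{\otimes\ell}$ and $M_0$ is its orthogonal projection onto the traceless tensors, then
\[
\|M\|^2\leq\|M_0\|^2+\frac2m\sum_{i<j}\|\tr_{ij}M\|^2.
\]
\end{lemma}

\begin{proof}
The operators $e_{ij}=m^{-1}\tr_{ij}^*\tr_{ij}$ are orthogonal projections. Two of them commute if their index pairs are disjoint, and their product has norm $1/m$ if the pairs share one index. So their sum $e$ satisfies $e^2\succeq(1-O(1/m))e$, and its nonzero eigenvalues are at least $1/2$. Its kernel consists of the traceless tensors.
\end{proof}

\begin{proposition}\label{prop:corr}
Let $V=R\sqcup A\sqcup B$ with $|V|\leq k$. Fix $x_R\in\Omega_R$, and take expectations and $L^2$-norms in the pseudo-design conditioned on $x_R$. Let $f(x_A)$ be continuous and, for each $a\in A$, orthogonal to all polynomials in $x_A$ of degree less than $d$ in $x_a$. Let $f'(x_B)$ satisfy the same conditions for $B$. Then
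\[
|\E[ff']|=O\bigl(\eps^{d(|A|+|B|)}\bigr)\,\|f\|_2\|f'\|_2.
\]
\end{proposition}

\begin{proof}
If $A$ or $B$ is empty the statement is immediate, so suppose that neither is. Let $U=(u_{ab})_{a\in A,b\in B}$, and let $G$ be the list of the other inner products that are not fixed by $x_R$. Call a function of $G$ \emph{controlled} if it is tame with respect to the variables
\begin{equation}\label{eq:vars}
\eps u_{ri}\quad(r\in R,\ i\in A\cup B),\qquad\eps^2u_{ij}\quad(\text{$i\neq j$ both in $A$ or both in $B$}).
\end{equation}
A monomial in these variables that has degree $d_i$ in $x_i$ for $i\in A\cup B$ is $O(\eps^{\sum d_i})$.

\emph{Step 1: the density.} Let $\Phi=\rho_V\rho_R/(\rho_{R\cup A}\rho_{R\cup B})$. By Theorem~\ref{thm:pseudo} and Lemma~\ref{lem:tame}, it is tame both for $(R\cup A)|B$ and for $A|(R\cup B)$. Consider a reduced monomial in the $u_{ij}$ with $e_0$ factors inside $A$ or inside $B$, with $e_1$ factors between $R$ and $A$, and with $e_2$ factors between $R$ and $B$. Its coefficient in $\Phi$ is both $O(\eps^{2e_0+2e_1})$ and $O(\eps^{2e_0+2e_2})$, hence it is $O(\eps^{2e_0+e_1+e_2})$. So $\Phi$ is a polynomial in $U$ with controlled coefficients.

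Let $E$ be the orthogonal complement of $x_R$, let $m=\dim E$, and let $y_i$ be the projection of $x_i$ onto $E$. Write $\E^\circ$ for expectation when $x_A$ and $x_B$ keep their laws but are independent. For a function $h(x_A,x_B)$ with average $\bar h(G,U)$ over $\Orm(E)$ we have
\begin{equation}\label{eq:law}
\E h=\E^\circ\sum_Uw(U)\,\Phi(G,U)\,\bar h(G,U),
\end{equation}
where $U$ runs over $(\sqrt nD)^{A\times B}$ and $w(U)$ is the product weight.

\emph{Step 2: truncation.} Let $L=d(|A|+|B|)$. For each value of $G$, let $f_0$ and $f_0'$ be the orthogonal projections of $f$ and $f'$ onto the polynomials of degree at most $L$ in $y_A$ and $y_B$ respectively. Given $G$ and $U$, Lemma~\ref{lem:tail} applies to the frames $y_A(y_A^\T y_A)^{-1/2}$ and $y_B(y_B^\T y_B)^{-1/2}$. With the Cauchy-Schwarz inequality it gives
\[
\E[ff']=\E[f_0f_0']+O(\eps^L)\|f\|_2\|f'\|_2.
\]
By~\eqref{eq:wg}, the average of $f_0f_0'$ over $\Orm(E)$ is a polynomial of degree at most $L$ in $U$.

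\emph{Step 3: a polynomial kernel.} Let $H$ be the inverse of the Gram matrix of $x_R$. The functions $\theta_{ij}=\sum_{r,r'\in R}(\eps u_{ri})H_{rr'}(\eps u_{r'j})$ are controlled, and $y_i\cdot y_j=g_{ij}-\eps^2\theta_{ij}$. So the inner products within $y_A$ and within $y_B$ are controlled, and the matrix $\tilde U=(\sqrt n\,y_a\cdot y_b)$ has entries $u_{ab}-\theta_{ab}$.

For exponent matrices $e$ and $e'$ of total degree at most $L$, put
\[
J_{ee'}=\E^\circ[\,\tilde U^{e+e'}\mid G\,],\qquad\mu_e=\sum_Uw(U)\,\Phi(G,U)\,\tilde U^e.
\]
The $\mu_e$ are controlled by Step~1. By~\eqref{eq:wg}, the entries of $J$ are controlled and differ by $O(n^{-1/2})$ from the corresponding moments of independent standard Gaussians. The Gaussian moment matrix is positive definite, so $J^{-1}$ has controlled entries. The polynomial $K=\sum_e(J^{-1}\mu)_e\,\tilde U^e$ satisfies $\E^\circ[K\tilde U^e\mid G]=\mu_e$. Hence, by~\eqref{eq:law},
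\[
\E[f_0f_0']=\E^\circ[Kf_0f_0']=\E^\circ[Kff'],
\]
where the second equality holds because, given $G$, the kernel $K$ has degree at most $L$ in each of $y_A$ and $y_B$.

As $\sqrt n=\eps^{-2}$, the kernel $K$ is a combination, with boundedly many bounded coefficients, of inner products $\langle T_A,T_B\rangle$. Here $T_A$ is a tensor of the form
\begin{equation}\label{eq:tensor}
T_A=\chi\cdot\bigotimes_{i=1}^\ell\eps^{-1}y_{a_i},\qquad a_1,\dots,a_\ell\in A,\quad\ell\leq L,
\end{equation}
where $\chi$ is a monomial of bounded degree in those variables~\eqref{eq:vars} that involve $A$, and $T_B$ has the same form for $B$. Since $\E^\circ[\langle T_A,T_B\rangle ff']=\langle\E[fT_A],\E[f'T_B]\rangle$, it remains to prove that
\begin{equation}\label{eq:moment}
\|\E[fT_A]\|=O(\eps^{d|A|})\|f\|_2.
\end{equation}

\emph{Step 4: tensor moments.} We use induction on $\ell$. Let $d_a$ be the degree of the expression~\eqref{eq:tensor} in $x_a$. If some $d_a$ is less than $d$, then $\E[fT_A]=0$ by hypothesis. Otherwise $\chi=O(\eps^{\sum d_a-\ell})=O(\eps^{d|A|-\ell})$.

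Let $S\in E^{\otimes\ell}$ be a traceless tensor of norm $1$. The inner product $\langle\delta_\pi,S\otimes S\rangle$ vanishes if $\pi$ pairs two indices of the same copy of $S$, and otherwise it has absolute value at most $1$. So~\eqref{eq:wg} gives $\|\langle S,\bigotimes_iy_{a_i}\rangle\|_2=O(\eps^{2\ell})$, and therefore $\|\langle S,T_A\rangle\|_2=O(\eps^{d|A|})$. This proves~\eqref{eq:moment} for the traceless part of $\E[fT_A]$. Next, $m^{-1/2}\tr_{ij}T_A$ is obtained from $T_A$ by replacing two tensor factors with the controlled function $(n/m)^{1/2}\,y_{a_i}\cdot y_{a_j}$. The induction hypothesis bounds $m^{-1/2}\tr_{ij}\E[fT_A]$, and Lemma~\ref{lem:trace} gives~\eqref{eq:moment}.
\end{proof}

\section{Feasible solutions of the semidefinite programs}\label{sec:sdp}

Let $I_j$ and $I_{=j}$ be the spaces of spherical $D$-codes of size at most $j$ and exactly $j$, with the topology of~\cite{LV}. A continuous kernel is \emph{positive} if all its finite principal submatrices are positive semidefinite. The bound $\las_t(n,D)$ is the supremum of $\lambda(I_{=1})$ over all nonnegative measures $\lambda$ on $I_{2t}$ such that $\lambda(\{\emptyset\})=1$ and
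\begin{equation}\label{eq:las}
\int\sum_{\substack{J,J'\in I_t\\J\cup J'=S}}K(J,J')\,d\lambda(S)\geq0
\end{equation}
for all positive kernels $K$ on $I_t$. The bound $\Delta_k(n,D)$ is the supremum of $1+2\nu(I_{=2})$ over all nonnegative measures $\nu$ on $I_k\setminus\{\emptyset\}$ such that $\nu(I_{=1})=1$ and
\begin{equation}\label{eq:kpt}
\int\sum_{\substack{Q\subseteq S\\|Q|\leq k-2}}\ \sum_{\substack{x,y\in S\\Q\cup\{x,y\}=S}}T(x,y,Q)\,d\nu(S)\geq0
\end{equation}
for all continuous $T$ such that every $T(\cdot,\cdot,Q)$ is a positive kernel on $S^{n-1}$. A feasible measure stays feasible when $n$ or $D$ is enlarged.

Let $P_l^n$ be the Gegenbauer polynomials for $S^{n-1}$, with $P_l^n(1)=1$. The bound $\LP(n,D)$ is the infimum of $f(1)/f_0$ over the polynomials $f=\sum_lf_lP_l^n$ with $f_l\geq0$ and $f_0>0$ that are nonpositive on $D$. Both $\las_t$ and $\Delta_k$ are at most $\LP$, and so are the values of their dual problems~\cite{LMOV,LV}. By weak duality, the equalities we prove therefore hold for the dual problems as well.

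\subsection{The moment form}

We treat both constraints at once. Fix a set of labels $Q$, a point $x_Q\in\Omega_Q$, and an integer $t$ with $|Q|+2t\leq k$. Let $f$ and $f'$ be continuous functions of $i\leq t$ and $j\leq t$ unit vectors. For a partial matching $\pi$ between $[i]=\{1,\dots,i\}$ and $[j]$, let $V_\pi$ be the disjoint union of $[i]$ and $[j]$ with matched labels identified. Put
\[
\Mcal(f,f')=\sum_\pi(N-|Q|)_{|V_\pi|}\;\E_{Q\sqcup V_\pi}[\,ff'\mid x_Q\,],
\]
where $(x)_r=x(x-1)\cdots(x-r+1)$, and extend $\Mcal$ bilinearly to formal sums $f_0+\dots+f_t$. In an actual design this is the expected product of the sums of $f$ and $f'$ over all tuples of distinct points outside $x_Q$. The proof below is modeled on Hoeffding's decomposition of such sums.

\begin{proposition}\label{prop:psd}
There is a constant $\delta>0$ such that $\Mcal$ is positive semidefinite whenever $N\leq\delta n^{(\tau+|Z|)/2}$.
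\end{proposition}

\begin{proof}
All expectations are conditioned on $x_Q$. Let $p(x_1,\dots,x_i)$ be a polynomial that, as a function of some $x_v$, is $Z$-invariant and has degree at most $\tau$. Form $\Sigma_vp$ with respect to $Q\sqcup[i]$. We claim that
\begin{equation}\label{eq:null}
\Mcal(p,f')=\Mcal(\Sigma_vp,f')\qquad\text{for all $f'$}.
\end{equation}
Group the matchings by their restriction to $[i]-v$, and let $V'$ be the label set of one such restriction. The label $v$ is either unmatched or matched to an element of $V'\setminus[i]$, so the group contributes
\[
(N-|Q|)_{|V'|}\;\E\Bigl[f'\cdot\Bigl((N-|Q|-|V'|)\,p+\sum_{b\in V'\setminus[i]}\ev_{vb}\,p\Bigr)\Bigr].
\]
By~\eqref{eq:sumcond} for $Q\sqcup V'\sqcup\{v\}$, the inner bracket may be replaced by $\Sigma_vp$. This proves~\eqref{eq:null}.

Let $\Ucal_i$ be the span of all such $p$ in the $L^2$-space of $(x_1,\dots,x_i)$. The stabilizer of $x_Q$ preserves $\Ucal_i$ and has finitely many orbits on the support of the measure, so its isotypic components in $L^2$ have finite dimension. A polynomial lies in a finite sum of these components. Hence every polynomial is the sum of an element of $\Ucal_i$ and a polynomial orthogonal to $\Ucal_i$. By~\eqref{eq:null}, the first summand can be exchanged for a polynomial in $i-1$ vectors. Working down from $i=t$, and using the density of polynomials, we see that it suffices to prove $\Mcal(h,h)\geq0$ for $h=h_0+\dots+h_t$ with $h_i\perp\Ucal_i$. Permuting arguments does not affect $\Mcal$, so we may take each $h_i$ to be symmetric.

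The perfect matchings contribute
\[
\sum_ii!\,(N-|Q|)_i\,\|h_i\|_2^2\geq\frac12\sum_iN^i\|h_i\|_2^2.
\]
Consider any other matching between $[i]$ and $[j]$. Let $A$ and $B$ be its sets of unmatched labels, let $r=|A|+|B|\geq1$, and let $R$ consist of $Q$ and the matched labels. Average $h_i$ over the action of $Z$ on each $x_a$ with $a\in A$, and average $h_j$ likewise for $B$. This preserves $\E[h_ih_j]$ and the orthogonality to $\Ucal_i$ and $\Ucal_j$, and it does not increase norms. The $Z$-invariant part of a polynomial of degree less than $\tau+|Z|$ has degree at most $\tau$. So the averaged functions satisfy the hypotheses of Proposition~\ref{prop:corr} for almost every $x_R$. Since $|V_\pi|=(i+j+r)/2$, the matching contributes at most
\[
O\bigl(N^{(i+j+r)/2}\,n^{-(\tau+|Z|)r/4}\bigr)\|h_i\|_2\|h_j\|_2
=O(\delta^{r/2})\,N^{(i+j)/2}\|h_i\|_2\|h_j\|_2
\]
in absolute value. For $\delta\leq1$ we get $\Mcal(h,h)\geq(\frac12-O(\sqrt\delta))\sum_iN^i\|h_i\|_2^2$, where the implied constant does not depend on $\delta$.
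\end{proof}

\subsection{From a quadrature formula to both hierarchies}

\begin{theorem}\label{thm:main}
For all $Z$, $s$, $\tau$, $\eta$ as in Definition~\ref{def:quad} and all $k\geq2$ there are $\delta>0$ and $n_0$ with the following property. If $(N,D,w)$ is a regular quadrature in dimension $n\geq n_0$ and $N\leq\delta n^{(\tau+|Z|)/2}$, then for $1\leq t\leq k/2$,
\[
\las_t(n,D)\geq N\qquad\text{and}\qquad\Delta_k(n,D)\geq N.
\]
Suppose moreover that a nonzero $Z$-invariant polynomial of degree at most $\tau$ has nonnegative Gegenbauer coefficients, vanishes on $D$, and is nonpositive on a closed set $D'$ with $D\subseteq D'\subseteq[-1,1)$. Then
\[
\las_t(n,D')=\Delta_k(n,D')=\LP(n,D')=N.
\]
\end{theorem}

\begin{proof}
On $I_{=j}$, for $j\leq k$, let $\lambda$ be $(N)_j/j!$ times the law of $\{x_1,\dots,x_j\}$ in the pseudo-design. Then $\lambda\geq0$, $\lambda(\{\emptyset\})=1$, and $\lambda(I_{=1})=N$. By Mercer's theorem it is enough to check~\eqref{eq:las} for $K(J,J')=f(J)f(J')$. Put $f_i(x_1,\dots,x_i)=f(\{x_1,\dots,x_i\})/i!$ on $\Omega_{[i]}$. The integral equals $\Mcal(\sum_if_i,\sum_if_i)$ with $Q=\emptyset$, since in both expressions the expectation for two sets of sizes $i$ and $j$ with $r$ common points has coefficient $(N)_{i+j-r}/(r!\,(i-r)!\,(j-r)!)$. So $\lambda$ is feasible by Proposition~\ref{prop:psd}.

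Next let $\nu=\lambda/N$ on $I_k\setminus\{\emptyset\}$, so that $\nu(I_{=1})=1$ and $1+2\nu(I_{=2})=N$. For each $x_Q$ write $T(x,y,x_Q)=\sum_pf_p(x)f_p(y)$ by Mercer's theorem. Let $h_p$ be the formal sum of the constant $\sum_{r\in Q}f_p(x_r)$ and the function $f_p$ of one vector. Sorting the terms of~\eqref{eq:kpt} by $|Q|$ and $|S\setminus Q|$ shows that the integral equals
\[
\frac1N\sum_{j=0}^{k-2}\frac{(N)_j}{j!}\;\E_{[j]}\sum_p\Mcal(h_p,h_p),
\]
where $\Mcal$ is the form for $Q=[j]$ and $t=1$. This is nonnegative, so $\nu$ is feasible.

Finally, a polynomial $f$ as in the second part has $Nf_0=f(1)>0$ by (Q1), and hence $\LP(n,D')\leq N$.
\end{proof}

\section{Equiangular lines, tight designs, and spherical codes}

\subsection{Overview of the literature}\label{sec:literature}

For $n\alpha^2<1$, the relative bound says that $A(n,\{\pm\alpha\})\leq n(1-\alpha^2)/(1-n\alpha^2)$; at $n=1/\alpha^2-2$ it meets Gerzon's bound. By a theorem of Neumann, $A(n,\{\pm\alpha\})\leq2n$ unless $1/\alpha$ is an odd integer $l$. Both results can be found in~\cite{LS}. Yu~\cite{Yu} derived from the $3$-point bound that
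\begin{equation}\label{eq:plateau}
A(n,\{\pm1/l\})\leq\frac{(l^2-2)(l^2-1)}2
\end{equation}
for $n\leq3l^2-16$. Higher-order bounds lengthen this range~\cite{KY,LMM,LMOV}, and Balla~\cite{Ba} extended it to dimensions of order $l^4$. Glazyrin and Yu~\cite{GY} showed that the right-hand side of~\eqref{eq:plateau} bounds $M(n)$ when $l\geq19$ and $l^2-2\leq n\leq(l+2)^2-3$. The known improvements of this value rest on arithmetic. Bannai, Munemasa, and Venkov~\cite{BMV} and Nebe and Venkov~\cite{NV} excluded equality at $n=l^2-2$ for infinitely many $l$, and Djaljapayan, Liao, and Yu~\cite{DLY} turned such exclusions into a gain of order $l^2$.

Lines that attain Gerzon's bound form a tight spherical $5$-design~\cite{DGS}. Bannai and Damerell~\cite{BD} showed, again by arithmetic, that for $n\geq3$ the strength of a tight design is $7$, $11$, or at most $5$. Levenshtein's bound~\cite{Le} is an explicit solution of the linear programming bound for $D=[-1,c]$. The quadrature formulas and the polynomials that we use below are due to Delsarte, Goethals, and Seidel and to Levenshtein; what is new is the matching lower bound for the hierarchies.

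The closest earlier result on that side is by Liao, Wang, Yu, and Cai~\cite{LWYC}. They found an infinite family of parameters of nonexistent strongly regular graphs that passes the $6$-point constraints together with the counting equations. The general idea of proving sum-of-squares lower bounds by sampling from an object that does not exist goes back to Grigoriev~\cite{Gr} and was developed by Potechin~\cite{Po}.

\subsection{Exact values of the semidefinite programming bounds}

\begin{theorem}\label{thm:lines}
Fix $t\geq1$, $k\geq2$, and $0<\eta\leq1/2$. There is a constant $C$ such that the following hold for all $n\geq C$.
\begin{enumerate}[\upshape(i)]
\item If $\alpha=1/\sqrt{n+2}$, then $\las_t(n,\{\pm\alpha\})=\Delta_k(n,\{\pm\alpha\})=n(n+1)/2$.
\item If $\eta/\alpha^2\leq n\leq1/\alpha^2-C$, then both bounds equal $n(1-\alpha^2)/(1-n\alpha^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
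Take $Z=\{\pm1\}$, $D=\{\pm\alpha\}$, uniform weights, and $N=n(1-\alpha^2)/(1-n\alpha^2)$. Condition (Q2) holds, (Q1) is trivial for odd polynomials, and (Q1) in degree $2$ is the identity $N/n=1+(N-1)\alpha^2$.

In case (i) we have $N=n(n+1)/2$, and also
\[
\frac{3N}{n(n+2)}=\frac{3(n+1)}{2(n+2)}=1+(N-1)\alpha^4.
\]
So we may take $\tau=4$, and $n^2/2\leq N\leq\delta n^3$ for large $n$. In case (ii) we take $\tau=2$; then $n\leq N\leq n^2/(\eta C)\leq\delta n^2$ for large $C$. Now apply Theorem~\ref{thm:main}, for $k$ and for $2t$ points, with the polynomial $g^2-\alpha^2=\frac{n-1}nP_2^n(g)+\frac1n-\alpha^2$.
\end{proof}

Since the bounds are nondecreasing in $n$, we get the following.

\begin{corollary}\label{cor:Mn}
Fix $t\geq1$ and $k\geq2$. For all sufficiently large integers $l$ and all $n\geq l^2-2$, both $\las_t(n,\{\pm1/l\})$ and $\Delta_k(n,\{\pm1/l\})$ are at least $(l^2-2)(l^2-1)/2$. In particular, for large odd $l$ they improve neither~\eqref{eq:plateau} nor the Glazyrin-Yu bound for $M(n)$.
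\end{corollary}

For the other applications, let $h_l\sim n^l/l!$ be the dimension of the space of spherical harmonics of degree $l$, and let $\He_l$ be the monic Hermite polynomials for the standard Gaussian measure. For fixed $l$ we have, coefficientwise,
\begin{equation}\label{eq:hermite}
n^{-l/2}h_lP_l^n(u/\sqrt n)\to\He_l(u)/l!\qquad\text{as $n\to\infty$}.
\end{equation}
Fix $s\geq2$. For a number $\beta>0$, which may depend on $n$, put
\begin{equation}\label{eq:F}
F=\beta h_sP_s^n+\sum_{\substack{0\leq l<s\\l\equiv s\bmod|Z|}}h_lP_l^n,\qquad N=F(1).
\end{equation}

\begin{lemma}\label{lem:quad}
Suppose that either $\beta=1$ and $\tau=2s$, or $Z=\{1\}$ and $\tau=2s-1$. Suppose also that $N/n^{\tau/2}$ has a finite positive limit, and that suitable multiples of $F(u/\sqrt n)$ converge to $F_\infty=\He_s+b\,\He_{s-1}$ for some $b\in\R$. Then, for some $\eta>0$ and all large $n$, the zero set $D$ of $F$ carries a regular quadrature $(N,D,w)$.
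\end{lemma}

\begin{proof}
The zeros of $\He_s$ and $\He_{s-1}$ interlace, so $F_\infty$ has $s$ simple real zeros. For large $n$ so does $F$, and $\sqrt nD$ converges to the zero set of $F_\infty$.

Let $\ell(p)=N\int p(e\cdot x)\,d\sigma(x)-|Z|^{-1}\sum_{z\in Z}p(z)$. We have $\ell(FP_l^n)=0$ for $l\leq\tau-s$: if $l\equiv s\bmod|Z|$, then both terms equal $N$ by orthogonality, and otherwise both vanish by parity. So for $p$ of degree at most $\tau$ the value $\ell(p)$ depends only on the restriction of $p$ to $D$. This gives (Q1) with $w(\xi)=\ell(L_\xi)/(N-1)$, where the $L_\xi$ are the Lagrange polynomials of $D$. These weights are $Z$-invariant and sum to~$1$.

As $L_\xi(\pm1)=O(n^{(s-1)/2})=o(N)$, each weight converges to the Gaussian integral of a Lagrange polynomial $L$ for the zeros of $F_\infty$. Now $L^2-L$ is $F_\infty$ times a polynomial of degree at most $s-2$, so it has integral zero. The limit is thus the integral of $L^2$, which is positive. This gives (Q2), and (Q3) holds by assumption.
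\end{proof}

\begin{theorem}\label{thm:tight}
Fix $t\geq1$, $k\geq2$, and $s\geq2$. Let $D$ be the zero set of the polynomial~\eqref{eq:F} with $\beta=1$. For all sufficiently large $n$,
\[
\las_t(n,D)=\Delta_k(n,D)=
\begin{cases}
\binom{n+s-1}s+\binom{n+s-2}{s-1}&\text{if $Z=\{1\}$};\\[3pt]
\binom{n+s-1}s&\text{if $Z=\{\pm1\}$}.
\end{cases}
\]
\end{theorem}

\begin{proof}
The right-hand side is $N=F(1)\sim n^s/s!$. By~\eqref{eq:hermite}, Lemma~\ref{lem:quad} applies with $\tau=2s$ and $b=0$. Use Theorem~\ref{thm:main} with the polynomial $F^2$, which has nonnegative Gegenbauer coefficients because $F$ does.
\end{proof}

A code of the first size would be a tight $2s$-design, and a code of the second size together with its antipodes would be a tight $(2s+1)$-design~\cite{DGS}. So no fixed step of either hierarchy recovers the theorem of Bannai and Damerell for any single strength.

Let $\gamma_s$ be the largest zero of $\He_s$. The sequence $\gamma_1=0$, $\gamma_2=1$, $\gamma_3=\sqrt3$, \dots\ increases to infinity.

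\begin{theorem}\label{thm:lev}
Fix $t\geq1$, $k\geq2$, $s\geq2$, and $\gamma\in(\gamma_{s-1},\gamma_s)$, and put $c=\gamma/\sqrt n$. For all sufficiently large $n$, both $\las_t(n,[-1,c])$ and $\Delta_k(n,[-1,c])$ are equal to Levenshtein's bound
\[
\sum_{l=0}^{s-1}h_l\Bigl(1-\frac{P_l^n(c)}{P_s^n(c)}\Bigr)
=\bigl(1+o(1)\bigr)\frac{\He_{s-1}(\gamma)}{(s-1)!\,|\He_s(\gamma)|}\,n^{s-1/2}.
\]
\end{theorem}

\begin{proof}
By interlacing, $\He_s(\gamma)<0$, and $\He_l>0$ on $[\gamma,\infty)$ for $l<s$. Take $Z=\{1\}$ and choose $\beta$ in~\eqref{eq:F} so that $F(c)=0$. Then $N$ is the sum in the statement, and~\eqref{eq:hermite} gives $\beta>0$ and the asymptotic formula. By the Christoffel-Darboux formula,
\begin{align*}
n^{-(s-1)/2}F(u/\sqrt n)&\to\frac{\He_s(u)\He_{s-1}(\gamma)-\He_{s-1}(u)\He_s(\gamma)}{(s-1)!\,|\He_s(\gamma)|}\\
&=\frac{u-\gamma}{|\He_s(\gamma)|}\sum_{l=0}^{s-1}\frac{\He_l(\gamma)\He_l(u)}{l!}.
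\end{align*}
So Lemma~\ref{lem:quad} applies with $\tau=2s-1$. The last sum is positive for $u\geq\gamma$ and has positive Hermite coefficients. Hence, for large $n$, we have $D\subseteq[-1,c]$, and the polynomial $F_1(g)=F(g)/(g-c)$ has positive Gegenbauer coefficients. Use Theorem~\ref{thm:main} with $D'=[-1,c]$ and the polynomial $FF_1=(g-c)F_1^2$.
\end{proof}

These theorems concern fixed steps in large dimensions, and they say nothing about a particular dimension such as $47$. They leave two questions.
\begin{enumerate}
\item How large must $t$ be for $\las_t(n,\{\pm1/\sqrt{n+2}\})$ to drop below $n(n+1)/2$? By Theorem~\ref{thm:lines} the answer tends to infinity with $n$. If $n>3$ and $n+2$ is not an odd square, then it is at most $2n$, since the hierarchy is exact at step $A(n,D)$~\cite{LV}.
\item What happens when $N$ has the same order as $n^{(\tau+|Z|)/2}$? This boundary case contains the dimensions just below $1/\alpha^2-2$ that Theorem~\ref{thm:lines} omits. The pseudo-design of Theorem~\ref{thm:pseudo} still exists there, but our estimate no longer shows that its moment form is positive semidefinite.
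\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{ap:tail}

Let $X$ and $Y$ have $k_1$ and $k_2$ columns. For a $k_1\times k_1$ matrix $W$ with operator norm at most $1$, let $\psi(W)$ be the average of $f(X)f(X')$ over all pairs of frames with $X^\T X'=W$. Then $|\psi|\leq\|f\|_2^2$.

Let $\nu_0$ be the law of $X^\T X'$ when $X'$ is an independent copy of $X$. Let $\nu_1$ be its law when $X$ and $X'$ are conditionally independent copies given $Y$. Both joint laws are $\Orm(m)$-invariant, so
\[
\int\psi\,d\nu_1=\bigl\|\E[\,f\mid Y\,]\bigr\|_2^2\qquad\text{and}\qquad\int\psi P\,d\nu_0=0
\]
for every polynomial $P$ of degree at most $L$. It therefore suffices to find such a $P$ for which $\nu_1-P\nu_0$ has total variation $O(m^{-(L+1)/2})$.

The measure $\nu_0$ is the law of a $k_1\times k_1$ corner of a Haar orthogonal matrix. Its density on $\|W\|<1$ is proportional to $\det(I-W^\T W)^{(m-2k_1-1)/2}$; see~\cite[Chapter~7]{Ea}. Given $Y$, we have $X=YC^\T+X_1S$, where $S=(I-CC^\T)^{1/2}$ and $X_1$ is a uniform frame orthogonal to $Y$. So under $\nu_1$ the matrix
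\[
W_1=S^{-1}(W-CC^\T)S^{-1}
\]
has a density of the same form, with $m-k_2$ in place of $m$.

The function $\varphi(W)=\tr\log(I-W^\T W)$ is holomorphic for complex $W$ with $\|W\|<1$. For $\|W\|\leq1/2$ we have $W_1=W+O(1/m)$, and so
\[
H(W)=\exp\Bigl(\frac{m-k_2-2k_1-1}2\,\varphi(W_1)-\frac{m-2k_1-1}2\,\varphi(W)\Bigr)
\]
is holomorphic, bounded, and bounded away from zero there. On the real ball $\|W\|\leq1/4$ we have $d\nu_1=c_mH\,d\nu_0$ for a constant $c_m$.

By~\eqref{eq:wg}, under both measures $\E\|W\|^j=O(m^{-j/2})$ for each fixed $j$. So both give mass $O(m^{-(L+1)/2})$ to the complement of this ball, and in particular $c_m$ is bounded. Let $P$ be the Taylor polynomial of degree $L$ of $c_mH$ at $0$. By Cauchy's estimates it has bounded coefficients, and $|c_mH-P|=O(\|W\|^{L+1})$ on the ball. Integrating over the ball and over its complement gives the required bound. \qed

\end{document}
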